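# How Far Can Gradient Steps Improve SAGA? Upper and Lower Bounds at the Silver Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much SAGA can gain from occasional gradient descent (GD) steps on a strongly convex average of $n$ smooth convex functions with condition number $\kappa\ge n$. The probabilistic interpolation SAGD of Bibi et al. improves a constant in the total complexity, which remains of order $\kappa$. We show that a deterministic interpolation, with short SAGA steps and long GD steps, has total complexity $n^{1-\beta}\kappa^{\beta}$ up to logarithms, where $\beta=\log 2/\log(1+\sqrt2)\approx0.7864$. It uses no momentum, and is polynomially faster than both constant-step SAGA and GD with silver stepsizes. We also prove that the exponent $\beta$ is optimal, uniformly in $n$, among deterministic schedules of minibatch sizes and nonnegative stepsizes. This lower bound assumes that a step on $\tau<n$ samples has stepsize at most $\tau/L$, where $L$ is the smoothness constant. It concerns linear rates that hold at every iteration with a constant prefactor. Polynomial prefactors are also covered when no stepsize exceeds $\kappa/(3L)$.

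## 1 Introduction

Training a supervised model usually comes down to a finite-sum problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

We assume that each $f_i$ is convex and $L$-smooth, and that $f$ is $\mu$-strongly convex with minimizer $x^*$. We write $\kappa=L/\mu$, $\rho=1+\sqrt2$ and $\beta=\log2/\log\rho$.

Let $T_k$ be the number of component gradients computed in the first $k$ iterations. A method has **total complexity $\Omega$ with prefactor $B$** if

$$\mathbb E\|x^k-x^*\|^2\le B\,e^{-T_k/\Omega}\,\|x^0-x^*\|^2\tag{2}$$

for all $k$, all $x^0$, and all problems (1) with the given $n,L,\mu$, in any dimension. Relative accuracy $\epsilon$ then costs about $\Omega\log(B/\epsilon)$ gradients.

**Variance-reduced methods.** SAGA [2] needs $O((n+\kappa)\log(1/\epsilon))$ gradients. Building on JacSketch [3], Bibi et al. [1] proposed SAGD, in which a coin toss selects either a SAGA step or a step on a larger batch. Their bound is smallest for a nontrivial coin, but remains linear in $\kappa$. Liu and Hsieh [4] studied a similar hybrid, and minibatch sizes were optimized further in [5]. When $n\gg\kappa$, full gradients can save a factor $\log(n/\kappa)$ [6]. When $\kappa\gg n$, momentum gives the complexity $\sqrt{n\kappa}$ [7], which is smaller than all the rates below. Our question is what interpolation alone can achieve.

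**Long steps.** Altschuler and Parrilo [8] showed that GD with silver stepsizes needs $O(\kappa^\beta\log(1/\epsilon))$ iterations, each costing $n$ gradients on (1). Rules for composing such schedules appear in [9, 10], and a proximal point version in [11]. The stochastic extensions [12, 13] treat oracles with bounded variance. The works [14, 15, 16] led to a proof that the silver exponent is optimal for deterministic GD schedules. See [17, 18] for strongly convex and sharp versions. These lower bounds charge the same price for every step and assume exact gradients, so they do not apply to SAGA steps.

**Contributions.**

- We construct an interpolation of SAGA and GD with total complexity $O(n^{1-\beta}\kappa^\beta\log^2(2\kappa))$ for all $\kappa\ge n$ (Theorem 1).
- We prove the lower bound $n(\kappa/n)^{\beta-\delta}$ for every $\delta>0$ and all large $\kappa/n$ (Theorem 2). It covers deterministic nonnegative schedules with arbitrary minibatch sizes, under the stepsize and prefactor conditions in the abstract.

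For example, when $\kappa=n^2$, SAGA and SAGD cost $n^2$ and silver GD costs about $n^{2.57}$, while the best interpolation in our class costs about $n^{1.79}$.

## 2 Scheduled interpolation of SAGA and gradient descent

We keep a table $\mathbf J^k=(J_1^k,\dots,J_n^k)$ with $J_i^0=\nabla f_i(x^0)$, and iterate $x^{k+1}=x^k-\alpha_kv^k$. There are two kinds of step.

- A *gradient step* uses $v^k=\nabla f(x^k)$ and refreshes the whole table at $x^k$. It costs $n$.
- A *SAGA step* draws $i$ uniformly, uses $v^k=\nabla f_i(x^k)-J_i^k+\frac1n\sum_lJ_l^k$, and stores $\nabla f_i(x^k)$ in entry $i$. It costs $1$.

A standard observation shows that independent coin tosses cannot change the order $\kappa$. Suppose the conditional mean of each update is $-\bar\alpha\nabla f(x^k)$ for a fixed $\bar\alpha$, as it is for SAGD with any parameters. Take $f_i(x)=\frac12(Lx_1^2+\mu x_2^2)$ and $x^0=(1,1)$. Then

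$$\mathbb E\|x^k\|^2\ge(1-\bar\alpha L)^{2k}+(1-\bar\alpha\mu)^{2k}\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2k}.$$

We therefore fix the order of the steps in advance. Stepsizes in the following construction are in units of $1/(2L)$. Let $r$ be the least integer with $\rho^r\ge e\kappa/n$, and set

$$\Gamma=r+3,\qquad \eta=\frac{10^{-4}}{\Gamma n},\qquad m=\min\{i\ge0:(1+\eta)^i\ge n\}.$$

The **base block** $\mathcal B_0$ consists of:

1. two gradient steps of size $1$;
2. $m$ SAGA steps of sizes $2\eta(1+\eta)^i$, for $i=0,\dots,m-1$;
3. $m$ SAGA steps with the same sizes in reverse order;
4. two gradient steps of size $1$.

The *length* of a block is one plus the sum of its stepsizes. If $\mathcal B_i$ has length $S$, define

$$\mathcal B_{i+1}=\Big(\mathcal B_i,\ \text{a gradient step of size }1+\big(\sqrt2-1-\tfrac1\Gamma\big)S,\ \mathcal B_i\Big).$$

This block has length $(\rho-1/\Gamma)S$.

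**Theorem 1.** *Let $\kappa\ge n$. The method that repeats $\mathcal B_r$ satisfies (2) with $B=6$ and*

$$\Omega=O\big(n^{1-\beta}\kappa^\beta\log(2n)\log(2\kappa/n)\big),$$

*where the implied constant is absolute.*

The proof is in Appendix A. Up to logarithms, Theorem 1 saves a factor $(\kappa/n)^{1-\beta}$ over SAGD and a factor $n^\beta$ over silver GD.

## 3 Limits of interpolation with minibatch SAGA

We now let every iteration have its own minibatch size.

> **Algorithm 1.** Fix a sequence $(\tau_k,\alpha_k)_{k\ge0}$ with $\tau_k\in\{1,\dots,n\}$, which may depend on $n,L,\mu$. At iteration $k$:
>
> 1. Draw a uniform subset $I_k$ of $\tau_k$ indices, independently of the past.
> 2. Set $x^{k+1}=x^k-\alpha_k\big[\frac1{\tau_k}\sum_{i\in I_k}(\nabla f_i(x^k)-J_i^k)+\frac1n\sum_{i}J_i^k\big]$.
> 3. Store $\nabla f_i(x^k)$ in entry $i$ for each $i\in I_k$.

A schedule is **admissible** if all $\alpha_k\ge0$, and $\alpha_k\le\tau_k/L$ whenever $\tau_k<n$. Thus minibatch stepsizes may grow linearly with the batch, and gradient steps may be arbitrarily long. The schedule of Theorem 1 is admissible.

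**Theorem 2.** *For every $\delta\in(0,\frac12)$ and $A\ge1$ there is $\chi_0$ such that the following holds whenever $\kappa/n\ge\chi_0$. Suppose an admissible schedule satisfies (2), and either*

*(a) $B\le(\kappa/n)^{\delta/3}$, or*

*(b) $B\le(\kappa/n)^A$ and $\alpha_k\le1/(3\mu)$ for all $k$.*

*Then*

$$\Omega\ge n\,(\kappa/n)^{\beta-\delta}.$$

*This remains true if (2) is required only for problems with $f_1=\dots=f_n$.*

The proof is in Appendix B.

## 4 Theoretical analysis

We state five lemmas, proved in Appendices C–G. The first three give the upper bound and the last two serve the lower bound.

**Upper bound.** Rescale so that $L=1/2$. For a point $u$, put

$$g_u=\nabla f(u),\quad p_u=u-g_u,\quad \phi_u=f(u)-\tfrac12\|g_u\|^2,\quad \mathbf G_u=(\nabla f_i(u))_{i\le n}.$$

Tables have the norm $\|\mathbf G\|^2=\frac1n\sum_i\|G_i\|^2$. A subscript $k$ stands for $u=x^k$. The noise $\xi_k=v^k-g_k$ has conditional mean zero.

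Smoothness and convexity of the $f_i$ give $f(u)\ge f(y)+\langle g_y,u-y\rangle+\|\mathbf G_y-\mathbf G_u\|^2$ [19, Theorem 2.1.5]. Since $\|g_y-g_u\|\le\|\mathbf G_y-\mathbf G_u\|$, this implies

$$2\langle g_y,p_y-p_u\rangle\ge2(\phi_y-\phi_u)+\|\mathbf G_y-\mathbf G_u\|^2.\tag{3}$$

For times $s\le z$, with all sums over $s\le k<z$, define

$$S(s,z)=1+\sum\alpha_k,\qquad \Xi(s,z)=\sum\alpha_k\xi_k,\qquad V(s,z)=\sum\alpha_k^2\,\mathbb E\|\xi_k\|^2,$$

$$P(s,z)=\mathbb E\Big[\|g_z\|^2+\sum\alpha_k\big(2(\phi_k-\phi_z)+(2-\alpha_k)\|g_k\|^2\big)\Big].$$

Note that $V=\mathbb E\|\Xi\|^2$. Let $u$ be any random point, possibly depending on later samples. The expectation of $\|x^k-p_u\|^2-\|x^{k+1}-p_u\|^2$ equals

$$\mathbb E\big[2\alpha_k\langle g_k,p_k-p_u\rangle+\alpha_k(2-\alpha_k)\|g_k\|^2-\alpha_k^2\|\xi_k\|^2-2\alpha_k\langle\xi_k,p_u\rangle\big].$$

Sum over $k$, append a noiseless unit step from $x^z$ to $p_z$, and apply (3). We obtain

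$$\mathbb E\|x^s-p_u\|^2\ge\mathbb E\|p_z-p_u\|^2+P-V+2S\,\mathbb E[\phi_z-\phi_u]-2\mathbb E\langle\Xi,p_u\rangle+\sum\alpha_k\mathbb E\|\mathbf G_k-\mathbf G_u\|^2.\tag{4}$$

A block running from time $s$ to time $z$ is **good** if, from every starting point and table,

$$P\ge S^2\,\mathbb E\|g_z\|^2+\Gamma V.$$

Without the noise term, this is the kind of invariant used in [9, 10]. The next lemma is a stochastic version of the composition argument in those papers.

**Lemma 1.** *Let $j<z$ with $\alpha_j>0$. Put $S=S(j+1,z)$ and $h=\alpha_j-1$, and let $a\ge\max\{h,0\}$. Define*

$$\lambda_1=\frac{S+a}{S(S+h)},\qquad\lambda_2=\frac{1+h\lambda_1}{S},\qquad\lambda=\lambda_1+\lambda_2=\frac{2S+a}{S^2},$$

*as well as $D_k=\mathbb E\|\mathbf G_k-\mathbf G_z\|^2$ and $\Delta=p_z-p_j+(S+h)g_j$. If $\lambda_2\ge0$, then*

$$\begin{aligned}\mathbb E\big[2(\phi_j-\phi_z)+(a-2h)\|g_j\|^2\big]\ge{}&\lambda\big(P(j+1,z)-V(j,z)\big)+\lambda_2\sum_{j<k<z}\alpha_kD_k\\&+(\lambda_1-\lambda_2)\,\mathbb E\|\Delta\|^2-2\lambda_2\,\mathbb E\langle\Xi(j,z),\Delta\rangle.\end{aligned}$$

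**Lemma 2.** *The block $\mathcal B_0$ is good, and its length lies in $[4n,6n]$.*

**Lemma 3.** *If $\mathcal B_i$ is good, so is $\mathcal B_{i+1}$.*

**Lower bound.** As in [14], selected long steps pass the error from one coordinate to the next. The following lemma selects them. Its proof adapts the extremal argument of Jung, Cho and Yun [15].

Consider a positive sequence $u_0,h_1,u_1,\dots,h_l,u_l$ and a number $\theta\in[1,1.1]$. Deleting the terms $h_i$ with $i\in I$ cuts the sequence into $|I|+1$ pieces. Let $w_1,\dots,w_{|I|+1}$ be their sums, and put

$$\psi(I)=\prod_jw_j\prod_{i\in I}\frac\theta{h_i},\qquad\beta_\theta=\frac{\log2}{\log(1+\sqrt{1+\theta})}.$$

**Lemma 4.** $\min_I\psi(I)\le\big(\sum_iu_i^{\beta_\theta}\big)^{1/\beta_\theta}$.

The error is passed on by a planar function that bends the trajectory, an idea of Ye and Liu [16]. We need a version that tolerates perturbations. For $0<\varepsilon\le\frac12$ and $\omega>0$, let

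$$\mathcal K=\operatorname{conv}\big(\{0\}\cup\{\varepsilon e_1+u:u\in\mathbb R^2_{\ge0},\ \|u\|=1\}\big),\qquad G(v)=\operatorname{Proj}_{\mathcal K}(v/\omega+\varepsilon e_1).$$

Then $G$ is the gradient of the convex $(1/\omega)$-smooth function

$$\Phi(v)=\max_{g\in\mathcal K}\big\{\langle g,v+\omega\varepsilon e_1\rangle-\tfrac\omega2\|g\|^2\big\}.$$

**Lemma 5.**

*(i) If $v_2\le0$, then $G_2(v)=0$.*

*(ii) If $v_2\ge0$ and $v_1\le-v_2/\varepsilon-\omega$, then $G(v)=0$.*

*(iii) $G=(\varepsilon,1)$ on the ball of radius $\omega$ around $(-\omega,3\omega)$.*

*(iv) For any $\alpha_1,\dots,\alpha_l\ge0$ with sum $s$, there is a coordinatewise nonincreasing path $y^i=y^{i-1}-\alpha_iG(y^{i-1})$ with*

$$y^l=(-\omega,3\omega),\qquad y^0_1\le(1+\varepsilon)s,\qquad y^0_2\le\varepsilon^2s+C_\varepsilon\omega,$$

*where $C_\varepsilon$ depends only on $\varepsilon$. If $\|v-y^{i-1}\|\le\omega$, then $\|v-\alpha_iG(v)-y^i\|\le\|v-y^{i-1}\|$.*

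**Discussion.** A chain of these functions requires precise timing, which sampling noise could destroy over a whole run. We avoid this by localizing. Any schedule that is too fast contains a short window whose relevant steps lie in a narrow range of scales, far above $n/L$ and far below $1/\mu$. In that window, noise and strong convexity are both small perturbations, and the chain amplifies the error by more than (2) permits.

Both kinds of step are needed for Theorem 1. Let $\kappa\ge2n$. An admissible schedule without gradient steps satisfies $(\mathbb Ex^k)^2\ge e^{-4T_k/\kappa}(x^0)^2$ on $f_i=\frac\mu2x^2$, so $\Omega\ge\kappa/4$. For a schedule with only gradient steps and a constant prefactor, Theorem 2 with one component gives $\Omega\ge n\kappa^{\beta-o(1)}$.

## 5 Conclusion

For a fixed prefactor $B\ge6$ and $\kappa/n\to\infty$, the best total complexity of an admissible schedule is $n^{1-\beta}\kappa^{\beta+o(1)}$. Interpolation therefore improves polynomially on both of its ingredients, but does not reach the rate of momentum methods. Our lower bound does not cover general random or adaptive schedules, negative stepsizes, long steps on proper minibatches, or guarantees that hold only at a final iterate.

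## A Proof of Theorem 1

By Lemmas 2 and 3, every $\mathcal B_i$ is good. Run one of these blocks from a point at distance $R$ from $x^*$. Taking $u=x^*$ in (4) gives

$$\mathbb E\big[\|p_z-x^*\|^2+S^2\|g_z\|^2+2S(\phi_z-f(x^*))\big]+(\Gamma-1)V\le R^2.\tag{5}$$

By (3), $\langle g_z,p_z-x^*\rangle\ge\phi_z-f(x^*)\ge0$. In particular, every term in (5) is nonnegative.

**Contraction.** Since $S^2\ge S$, (5) gives $2S\,\mathbb E[f(x^z)-f(x^*)]\le R^2$. Hence $\mathbb E\|x^z-x^*\|^2\le R^2/(\mu S)$. The length of $\mathcal B_r$ satisfies

$$S\ge4n\rho^r\Big(1-\frac r{\rho\Gamma}\Big)\ge2n\rho^r\ge2e\kappa=\frac e\mu.$$

So each repetition reduces the mean squared distance by a factor of at least $e$.

**Intermediate iterates.** The gradient step that follows the first half of $\mathcal B_{i+1}$ leads to $p_z-hg_z$ with $0\le h\le S$. The mean squared distance of this point from $x^*$ is at most $\mathbb E[\|p_z-x^*\|^2+S^2\|g_z\|^2]\le R^2$. By induction, every copy of $\mathcal B_0$ in $\mathcal B_r$ starts at mean squared distance at most $R^2$.

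Inside $\mathcal B_0$, the maps $x\mapsto x-\alpha_k\nabla f(x)$ are nonexpansive. Step $k$ therefore adds at most $\alpha_k^2\mathbb E\|\xi_k\|^2$ to the mean squared distance. By (5), this distance never exceeds $R^2+V\le2R^2$.

Thus (2) holds with $B=2e<6$ and with $\Omega$ equal to the cost of $\mathcal B_r$, which is at most $2^r(5n+2m)$. Finally, $2^r\le2(e\kappa/n)^\beta$, $m=O(\Gamma n\log(2n))$ and $\Gamma=O(\log(2\kappa/n))$. ∎

## B Proof of Theorem 2

Rescale so that $L=1$ and $\mu=1/\kappa$. Set $\chi=\kappa/n$ and $\beta'=\beta-\delta/2$. Choose the following constants in order:

- $\theta\in(1,1.1]$ such that $\sigma:=1-\beta'/\beta_\theta>0$;
- an integer $r$ with $r\sigma\delta/50>A+3$;
- an integer $Q\ge1+30(r+1)(50A/\delta+1)$.

Below, $c,C>0$ and all implied constants depend only on $\delta$ and $A$, and $\chi$ is sufficiently large. Put

$$M=\chi^{\delta/100},\qquad Z=\kappa/M^{20}.$$

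Suppose, for a contradiction, that $\Omega<n\chi^{\beta-\delta}$. All our instances have identical components.

### Step 1: A cheap prefix

Suppose $K$ satisfies $\sum_{t<K}\min\{1,\alpha_t/Z\}\le Q+1$. At most $Q+1$ of these steps exceed $Z$. Hence some $\lambda\in[\frac1{4Z},\frac1{2Z}]$ has distance at least $1/(8(Q+2)Z)$ from the reciprocal of each such step. For these steps $|1-\lambda\alpha_t|\ge c\alpha_t/Z$. For the others, $1-\lambda\alpha_t\ge e^{-\alpha_t/Z}$.

On $f_i=\frac\lambda2x^2$ we have $\mathbb Ex^K=x^0\prod_{t<K}(1-\lambda\alpha_t)$. So (2) and Jensen's inequality give

$$c\prod_{t<K}\max\{1,\alpha_t/Z\}^2\le Be^{-T_K/\Omega}.\tag{6}$$

This fails for large $K$. There is therefore a first $K$ with $\sum_{t<K}\min\{1,\alpha_t/Z\}\ge Q$, and (6) holds for it. From now on we consider only the steps $t<K$. Inequality (6) has three consequences.

- We have $N:=T_K/n=O(\chi^{\beta-\delta}\log\chi)$. There are at most $N$ gradient steps, and the other stepsizes sum to at most $nN\le Z$.
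- At most $50A/\delta+1$ steps exceed $MZ$.
- Every step is at most $1/(3\mu)$. In case (b) this is assumed. In case (a) it follows from $\alpha_t\le CZ\sqrt B\le C\kappa/M^3$.

### Step 2: A scale and a window

Let $\nu(h)$ count the gradient steps of size at least $h$. Let $h_*$ maximize $h^{\beta'}\nu(h)$ on $(0,Z]$. Put $\nu_*=\nu(h_*)$ and $H=h_*/M$. Since $1-\beta'>1/5$,

$$(Q-1)Z\le\int_0^Z\nu(h)\,dh\le5\nu_*h_*^{\beta'}Z^{1-\beta'}.$$

Hence

$$N\ge\nu_*\ge\frac{Q-1}5\,(Z/h_*)^{\beta'}.\tag{7}$$

As $N^{1/\beta'}\le\chi^{1-\delta/2}$, this gives $h_*\ge nM^{30}$, and so

$$nM^{29}\le H\le\kappa/M^{21}.\tag{8}$$

It also gives $\nu_*H\ge Z^{\beta'}n^{1-\beta'}/M\ge n\chi^{\beta-\delta}M^{29}\ge nN$.

Define the *load* of a set of steps as $\sum\min\{1,\alpha_t/H\}$. The total load is at most

$$\frac1H\int_0^H\nu(h)\,dh+\frac{nN}H\le6\nu_*M^{\beta'}.$$

Call a step *large* if its size is at least $h_*$. Divide the large steps, in time order, into groups of $r+1$, discarding any remainder. The groups span disjoint time windows, and there are at least $\nu_*/(2r+2)$ of them.

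Few steps exceed $M^2h_*$. If $Mh_*\le Z$, there are at most $\nu(Mh_*)\le\nu_*M^{-\beta'}$ of them. Otherwise they exceed $MZ$, and there are at most $50A/\delta+1$. By (7) and the choice of $Q$, at most a third of the windows contain such a step. Also, at most a third have load above $36(r+1)M^{\beta'}$.

Fix one of the remaining windows. It has load $O(M^{\beta'})$, and all its steps are at most $M^3H$.

### Step 3: Checkpoints

By (8), every step of size at least $H$ is a gradient step. List such steps in the window as $h_0,\dots,h_{l+1}$. Let $u_i$ be $H$ plus the sum of the steps strictly between $h_i$ and $h_{i+1}$. Then

$$\sum_i(u_i/H)^{\beta_\theta}\le\sum_iu_i/H=O(M^{\beta'}),\qquad\sum_iu_i+\sum_ih_i\le W:=M^4H.$$

Let $I$ minimize $\psi$ for $u_0,h_1,\dots,h_l,u_l$, and let $w_1,\dots,w_m$ be the sums of its pieces. The *checkpoints* $t_0<\dots<t_m$ are the times of $h_0$, of the steps in $I$, and of $h_{l+1}$. Define

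$$b_j=\alpha_{t_j},\qquad\gamma_0=1,\qquad\gamma_j=\frac{\gamma_{j-1}b_{j-1}}{\theta w_j},\qquad\bar\gamma_j=\max_{i\le j}\gamma_i.$$

To bound $\psi(I)$, cut at the $r-1$ interior large steps and apply Lemma 4 to each of the $r$ parts. This gives

$$\psi(I)\le(CHM^{1-\sigma})^r\Big(\frac{\theta}{MH}\Big)^{r-1}.$$

Therefore

$$\gamma_m=\frac{b_0}{\theta\psi(I)}\ge cM^{r\sigma}.\tag{9}$$

For $i<j$, removing the checkpoints strictly between $t_i$ and $t_j$ cannot decrease $\psi$. The merged piece has sum at most $W$, so $\gamma_j/\gamma_i\ge b_i/(\theta W)$. Thus

$$\bar\gamma_j\le2M^4\gamma_j.\tag{10}$$

### Step 4: The instance

Take $\varepsilon=(\theta-1)/4$ and $\omega=c_0H$, where the constant $c_0\le1/8$ is small enough that

$$1+2\varepsilon+(C_\varepsilon/\varepsilon+1)c_0\le\theta(1-3c_0).$$

For $1\le j\le m$, apply Lemma 5(iv) to the steps strictly between $t_{j-1}$ and $t_j$. Let $(X_j,Y_j)$ be the start of the resulting path. Set

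$$\ell_1=0,\qquad\ell_{j+1}=\gamma_jY_j,\qquad a_j=\ell_j+\gamma_{j-1}(b_{j-1}-3\omega)-\gamma_jX_j.$$

The steps in question sum to at most $w_j$, and $w_j,b_{j-1}\ge H$. The choice of $c_0$ therefore ensures

$$a_j\ge\ell_j+\gamma_j(Y_j/\varepsilon+\omega).\tag{11}$$

On $\mathbb R^{m+1}$, let every component equal

$$F(x)=\frac\mu2\|x\|^2+\Phi_0(x_1)+\sum_{j=1}^m\gamma_j^2\,\Phi\Big(\frac{x_j-a_j}{\gamma_j},\frac{\ell_{j+1}-x_{j+1}}{\gamma_j}\Big),$$

where $\Phi_0'(x_1)=-\min\{1,(-x_1)_+/\omega\}$. We call the $j$th summand *link $j$*, and $\Phi_0$ link $0$.

Each coordinate occurs in at most two links. So $F$ is $\mu$-strongly convex, with smoothness constant at most $\mu+2/\omega\le1$. Lemma 5(i)–(ii) and (11) give two facts for $j\ge1$:

- **(F1)** If $x_j\ge\ell_j$, link $j-1$ has zero derivative in $x_j$.
- **(F2)** If $x_j\le\ell_j$ and $x_{j+1}=0$, link $j$ has zero gradient.

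In particular, $x^*=0$.

### Step 5: Reaching the first checkpoint

Let $\Pi_t$ be the iterates of Algorithm 1 on $\frac\mu2y^2$, started from $1$. We claim that on every sample path, $\Pi_t$ is nonincreasing and at least $c$ for $t\le K$.

A gradient step multiplies the iterate by $1-\mu\alpha_t\ge\frac23$. Now consider a maximal run of other steps, starting from a value $\bar y$. Inductively, when the current value is $y$, all stored gradients were computed at points of $[y,\frac32\bar y]$. The search direction thus lies in $[\mu(2y-\frac32\bar y),\frac32\mu\bar y]$. Since $\mu nN\le\frac16$, we keep $y\ge\frac34\bar y$, so the direction is nonnegative and the induction continues.

All these runs together multiply the iterate by at least $1-\frac32\mu nN\ge\frac34$. The gradient steps multiply it by at least $e^{-Q-1}$, because $\mu\alpha_t\le\frac13\min\{1,\alpha_t/Z\}$. This proves the claim.

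The range $[c,1]$ is covered by $O(\chi)$ intervals $[\pi,\pi(1+\frac1{2\chi})]$ with $\pi\in[c,1]$. Choose one that contains $\Pi_{t_0}$ with probability at least $c/\chi$, and call this event $\mathcal E$. Start from

$$x^0=\Big(\kappa-\frac{\kappa+3\omega}\pi\Big)e_1,\qquad\text{so that }\|x^0\|\le C\kappa.$$

While $x_1\le-\omega$, the other coordinates stay zero by (F2), and $\partial_1F=-\mu(\kappa-x_1)$. Hence $\kappa-x_1^t=(\kappa-x_1^0)\Pi_t$. On $\mathcal E$, monotonicity shows that this remains valid up to time $t_0$, and

$$-3\omega-n\le x_1^{t_0}\le-3\omega.$$

### Step 6: Following the chain

Condition on $\mathcal E$, which depends only on samples drawn before time $t_0$. For $1\le j\le m$, *phase $j$* consists of the times $t_{j-1}<t\le t_j$.

In phase $j$, let $E_t$ be the distance from $(x_j^t,x_{j+1}^t)$ to $(a_j+\gamma_jy_1,\ \ell_{j+1}-\gamma_jy_2)$, where $y$ is the corresponding point of the $j$th path. Put $U_t=E_t/\bar\gamma_j$. At the two ends of the window, put

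$$U_{t_0}=|x_1^{t_0}+3\omega|\le n,\qquad U_{t_m+1}=\big|x_{m+1}^{t_m+1}-\ell_{m+1}-\gamma_m(b_m-3\omega)\big|/\bar\gamma_m.$$

Stop at the first time with $U_t>\omega/(2M^4)$. Before stopping, (10) gives $E_t\le\gamma_j\omega$ in phase $j$. Consequently

$$x_j^t\ge a_j-2\gamma_j\omega\ge\ell_j,\qquad x_{j+1}^t<\ell_{j+1}.$$

By (F2) and induction, all coordinates beyond $j+1$ are zero, both in the iterate and in the table. By (F1) and (F2), only link $j$ and the quadratic term contribute to coordinates $j$ and $j+1$ of $\nabla F(x^t)$. The values of the earlier coordinates play no role.

An update of these two coordinates has three parts.

1. *The gradient of link $j$.* For $t<t_j$ it does not increase the error, by Lemma 5(iv). At $t=t_j$ it adds exactly $\gamma_jb_j$ to $x_{j+1}$, by Lemma 5(iii). By the definition of $a_{j+1}$, this carries the reference point to the start of the next path. The new coordinate $x_{j+2}=0$ has no error. The steps at $t_0$ and $t_m$ behave in the same way.
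2. *The quadratic term.* Both coordinates are $O(\bar\gamma_jW)$, so this term moves them by $O(\alpha_t\mu\bar\gamma_jW)$.
3. *Centered sampling noise.* It is present only if $\tau_t<n$, and then $\alpha_t\le n$. The table was refreshed at $t_{j-1}$, and $\mu W\le1$. So the two relevant coordinates of the current gradient and of all stored gradients are $O(\bar\gamma_j)$. The noise therefore adds $O(\alpha_tn\bar\gamma_j^2)$ to the mean squared error.

Since $E_t\le\bar\gamma_jW$, $\mu\alpha_t\le1$, and $\bar\gamma_j$ is nondecreasing, before stopping we have

$$\mathbb E[U_{t+1}^2\mid\text{past}]\le U_t^2+C\alpha_t(\mu W^2+n).$$

The steps in the window sum to at most $W$. Apply Markov's inequality to the stopped process and use (8). The probability of stopping by time $t_m+1$ is at most

$$\frac{CM^8}{H^2}\big(n^2+\mu W^3+nW\big)=O\Big(\frac{M^8n^2}{H^2}+M^{20}\mu H+\frac{M^{12}n}H\Big)=O(1/M).$$

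If the process does not stop, then $x_{m+1}^{t_m+1}\ge\gamma_m(b_m-4\omega)\ge\gamma_mH/2$. Removing the conditioning and using (9), we obtain

$$\mathbb E\|x^{t_m+1}\|^2\ge c\,\chi^{-1}M^{2r\sigma}n^2.$$

However, (2) bounds the same quantity by $B\|x^0\|^2\le C\chi^{A+2}n^2$. Since $M^{2r\sigma}=\chi^{r\sigma\delta/50}$ and $r\sigma\delta/50>A+3$, this is a contradiction for large $\chi$. ∎

## C Proof of Lemma 1

Write $g=g_j$, $q=p_z-p_j$, $\varphi=\mathbb E[\phi_j-\phi_z]$, $P=P(j+1,z)$, $V=V(j,z)$ and $\Xi=\Xi(j,z)$. We have $x^{j+1}=p_j-hg-\alpha_j\xi_j$. Moreover, $\Xi$ has mean zero given the past at time $j$, so $\mathbb E\langle\Xi,p_z\rangle=\mathbb E\langle\Xi,\Delta\rangle$.

Apply (4) from time $j+1$ to time $z$, first with $u=x^j$ and then with $u=x^z$. Also apply (3) with $y=x^j$ and $u=x^z$. This gives

$$\begin{aligned}P-2S\varphi+\mathbb E\|q\|^2-h^2\,\mathbb E\|g\|^2&\le V,\\P+\textstyle\sum_{j<k<z}\alpha_kD_k-\mathbb E\|q+hg\|^2&\le V+2\mathbb E\langle\Xi,\Delta\rangle,\\\varphi+\mathbb E\langle g,q\rangle&\le0.\end{aligned}$$

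Add these inequalities with weights $\lambda_1$, $\lambda_2$ and $2(S\lambda_1-1)$. The last weight is nonnegative because $a\ge h$. The coefficient of $\varphi$ in the sum is $-2$. Since $S\lambda_2-h\lambda_1=1$, the quadratic terms on the left equal

$$(\lambda_1-\lambda_2)\,\mathbb E\|q+(S+h)g\|^2-\big[(\lambda_1-\lambda_2)(S+h)^2+\lambda h^2\big]\mathbb E\|g\|^2.$$

The bracket is $\big[2(S+a)(S+h)-(2S+a)(S+2h)\big]/S=a-2h$. Rearranging proves the lemma. ∎

## D Proof of Lemma 2

Number the steps $0,\dots,z-1$, so that the SAGA steps are $2,\dots,2m+1$. Write $S_k=S(k,z)$, $P_k=P(k,z)$ and $t_k=\sum_{j<k}\alpha_j$. Summing the geometric progression gives $S_0=1+4(1+\eta)^m\in[4n,6n]$. It also gives, for every SAGA step,

$$\alpha_k\le\eta\min\{t_k,S_k-1\}.\tag{12}$$

In particular, all steps in the block are at most $1$.

**Correlation with the endpoint.** Fix $j$, and run exact GD from $x^j$ with the same stepsizes. Call its endpoint $\bar x$. The exact steps and the map $u\mapsto p_u$ are nonexpansive, so $\mathbb E\|p_z-p_{\bar x}\|^2\le V(j,z)$. Since $\bar x$ is determined by $x^j$, Cauchy–Schwarz gives

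$$\mathbb E\langle\Xi(j,z),\Delta\rangle=\mathbb E\langle\Xi(j,z),p_z-p_{\bar x}\rangle\le V(j,z).$$

**Backward recursion.** Apply Lemma 1 with $a=\alpha_j$ and $S=S_{j+1}$. Since $h\le0$, we have $\lambda_1\ge1/S\ge\lambda_2$. Either $h=0$, or $S\ge3$ and $|h|\lambda_1\le1/(S-1)\le\frac12$. In both cases,

$$\lambda_2\ge\frac1{2S_j},\qquad\lambda+2\lambda_2\le\frac5S\le\frac{10}{S_j}.$$

The left side of Lemma 1 equals $(P_j-P_{j+1})/\alpha_j$, and $1+\alpha_j\lambda=S_j^2/S_{j+1}^2$. Therefore

$$\frac{P_j}{S_j^2}\ge\frac{P_{j+1}}{S_{j+1}^2}+\frac{\alpha_j}{S_j^3}\Big(\frac12\sum_{j<k<z}\alpha_kD_k-10V(j,z)\Big).$$

Put $w_k=\sum_{j<k}\alpha_j/S_j^3$ and $a_k=w_k\alpha_k$. Summing over $j$ gives

$$\frac{P_0-\Gamma V(0,z)}{S_0^2}-\mathbb E\|g_z\|^2\ge\frac12\sum_ka_kD_k-\sum_k\Big(10w_{k+1}+\frac\Gamma{S_0^2}\Big)\alpha_k^2\,\mathbb E\|\xi_k\|^2.\tag{13}$$

It remains to show that the right side is nonnegative.

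**The weights.** Let $k$ be a SAGA step. The steps $j<k$ with $S_j\le2S_k$ have total size at least $\min\{t_k,S_k-1\}$. By (12), $w_k\ge\alpha_k/(8\eta S_k^3)$, and so $w_{k+1}\le(1+8\eta)w_k$. Also $w_k\ge t_k/S_0^3$. Hence

$$\Big(10w_{k+1}+\frac\Gamma{S_0^2}\Big)\alpha_k^2\le(120+6\Gamma)\,n\eta\,a_k\le\frac{a_k}{200}.\tag{14}$$

For SAGA steps $j\le k\le j+3n$, we have $a_k\le e^{27n\eta}a_j\le2a_j$. Moreover, $a_2=2\eta w_2\le6\eta a_1$. So the weights of the SAGA steps with $k\le3n+1$ sum to at most $36n\eta\,a_1\le a_1$.

**The table.** For a SAGA step $k$, let $E_k=\mathbb E\|\mathbf J^k-\mathbf G_k\|^2$, so that $\mathbb E\|\xi_k\|^2\le E_k$. Set $E_1=0$ and $s=\max\{1,k-3n\}$.

The table $\mathbf G_s$ is determined before the sample of step $s$ is drawn, and $\mathbf J^2=\mathbf G_1$. With $\pi_i=\frac1n(1-\frac1n)^{i-1}$, the table update therefore gives

$$\mathbb E\|\mathbf J^k-\mathbf G_s\|^2=(1-\tfrac1n)^{k-s}E_s+\sum_{s<j<k}\pi_{k-j}\,\mathbb E\|\mathbf G_j-\mathbf G_s\|^2.$$

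Using $\mathbb E\|\mathbf G_j-\mathbf G_s\|^2\le2D_j+2D_s$ and $2e^{-3}<\frac1{10}$, we obtain

$$E_k\le2\,\mathbb E\|\mathbf J^k-\mathbf G_s\|^2+2\,\mathbb E\|\mathbf G_k-\mathbf G_s\|^2\le\tfrac1{10}E_s+8D_s+4D_k+4\sum_{s<j<k}\pi_{k-j}D_j.$$

Multiply by $a_k$ and sum over the SAGA steps. The bounds on the weights give

$$\sum a_kE_k\le\tfrac15\sum a_kE_k+28\sum_{k\ge1}a_kD_k.$$

Thus $\sum a_kE_k\le35\sum a_kD_k$. By (14), the right side of (13) is at least $(\frac12-\frac{35}{200})\sum a_kD_k\ge0$. ∎

## E Proof of Lemma 3

Let $j$ be the joining gradient step. Write $\alpha_j=1+h$, where $h=tS$ and $t=\sqrt2-1-1/\Gamma>0$. Let $P_1,V_1$ and $P_2,V_2$ refer to the two copies of $\mathcal B_i$. Goodness applies to the second copy after conditioning on its starting state.

Put $a=S+h$. The definition of $P$ and goodness of the first copy give

$$\begin{aligned}P&=P_1+P_2+2a\,\mathbb E[\phi_j-\phi_z]-h^2\,\mathbb E\|g_j\|^2\\&\ge\Gamma V_1+P_2+a\,\mathbb E\big[2(\phi_j-\phi_z)+(a-2h)\|g_j\|^2\big].\end{aligned}$$

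In Lemma 1 we now have

$$\lambda=\frac{3+t}S\le\frac4S,\qquad\lambda_1-\lambda_2=\frac{2-(1+t)^2}{(1+t)S}\ge\frac2{\Gamma S},\qquad0<\lambda_2\le\frac\lambda2.$$

Step $j$ is noiseless, so $V(j,z)=V_2$. By completing the square, the two terms containing $\Delta$ sum to at least

$$-\frac{\lambda_2^2}{\lambda_1-\lambda_2}V_2\ge-\frac{\lambda\Gamma}2V_2.$$

Lemma 1 and goodness of the second copy then give

$$\mathbb E\big[2(\phi_j-\phi_z)+(a-2h)\|g_j\|^2\big]\ge\lambda\big(P_2-(1+\Gamma/2)V_2\big)\ge\lambda S^2\,\mathbb E\|g_z\|^2.$$

Since $S^2(1+a\lambda)=(2S+h)^2$, we conclude that $P\ge(2S+h)^2\,\mathbb E\|g_z\|^2+\Gamma(V_1+V_2)$. ∎

## F Proof of Lemma 4

Write $b=\beta_\theta$. We use induction on $l$; the case $l=0$ is immediate. Allow $h_i=0$, with $\psi(I)=\infty$ if $I$ contains such an index. Then $U=\min_I\psi(I)$ is continuous in $h$. By induction, $h_iU$ is bounded for each $i$. So $U$ attains its maximum over $h\ge0$.

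Fix a maximizer, and call $I$ *tight* if $\psi(I)=U$. Adding an index $i$ to a set multiplies $\psi$ by

$$\frac{\theta ww'}{h_i(w+w'+h_i)},$$

where $w,w'$ are the sums of the two new pieces. This factor is strictly increasing in $w$ and in $w'$. Hence, for sets of finite cost,

$$\psi(I\cup I')\,\psi(I\cap I')\le\psi(I)\,\psi(I'),$$

and the inequality is strict if $I$ and $I'$ are nonempty and disjoint. The intersection of two nonempty tight sets is therefore nonempty and tight.

Some nonempty set is tight, since otherwise increasing $h_1$ would increase $U$. Let $I_0$ be the smallest one. If it contained two indices $i,i'$, we could slightly increase $h_i+h_{i'}$ while decreasing $h_ih_{i'}$. That would increase every tight value, which is impossible. So $I_0=\{i\}$. The empty set is also tight, since otherwise decreasing $h_i$ would increase $U$.

Let $w,w'$ be the sums on the two sides of $h_i$. We have shown that

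$$U=w+w'+h_i=\theta ww'/h_i.$$

Because $\{i\}$ is tight, $w$ and $w'$ are the minimum costs of the two subsequences. By induction, $w^b+w'^{\,b}\le\sum_ju_j^b$. The numbers $x=w/U$ and $y=w'/U$ satisfy $x+y+\theta xy=1$. It suffices to show that $x^b+y^b\ge1$ on this curve.

By symmetry, assume $x\le x_0:=1/(1+\sqrt{1+\theta})$. Equality holds at $x=0$ and at $x=x_0$. Along the curve, the derivative of $x^b+y^b$ has the sign of

$$\zeta(x)=(1-b)\log\frac{1-x}x+(1+b)\log(1+\theta x)-\log(1+\theta).$$

Here $\zeta(0^+)=\infty$ and $\zeta(x_0)=0$. The sign of $\zeta'$ is that of the concave quadratic

$$(1+b)\theta x(1-x)-(1-b)(1+\theta x).$$

This quadratic is negative at $0$. It is positive at $x_0$, because $b>3/4$, $0.4<x_0<0.42$ and $1+\theta x_0<1.45$. So $\zeta$ first decreases and then increases to zero. Thus $x^b+y^b$ first increases and then decreases on $[0,x_0]$, and its minimum there is $1$. ∎

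## G Proof of Lemma 5

(i) We have $[0,1+\varepsilon]\times\{0\}\subset\mathcal K\subset[0,1+\varepsilon]\times[0,1]$. If $v_2\le0$, the projection onto this box lies on its bottom edge, and so is also the projection onto $\mathcal K$.

(ii) The vector $w=v/\omega+\varepsilon e_1$ satisfies $w_1\le0\le w_2$ and $\varepsilon w_1+w_2\le0$. Every point $g$ of the arc has $g_1\ge\varepsilon$ and $g_2\le1$. Hence $\langle w,g\rangle\le0$ on $\mathcal K$, and the projection of $w$ is zero.

(iii) Write $v_+$ for the coordinatewise positive part. We show that

$$G(v)=\varepsilon e_1+v_+/\|v_+\|\qquad\text{whenever }v_1\ge-2\omega\text{ and }v_2\ge2\omega.\tag{15}$$

The residual of the proposed projection is $q=v/\omega-v_+/\|v_+\|$. Its positive part is parallel to $v_+$ and has norm at least $1$, and $q_1\ge-2$. So the proposed point maximizes $\langle q,\cdot\rangle$ on the arc, with value $\varepsilon q_1+\|q_+\|\ge0$. It therefore maximizes $\langle q,\cdot\rangle$ on $\mathcal K$. This proves (15), and (iii) is a special case.

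(iv) Construct the path backward from $y^l=(-\omega,3\omega)$ by

$$u=y^i+\alpha_i\varepsilon e_1,\qquad y^{i-1}=u+\alpha_iu_+/\|u_+\|.$$

Both coordinates are nondecreasing in backward time. By (15), $y^i=y^{i-1}-\alpha_iG(y^{i-1})$. Clearly $y_1^0\le(1+\varepsilon)s$.

Let $s_i=\sum_{k>i}\alpha_k$, so that $y_2^i\le3\omega+s_i$. Consider the ratio of the first coordinate to the second. Passing from $y^i$ to $u$ raises it by at least $\varepsilon\alpha_i/(3\omega+s_i)$. Passing from $u$ to $y^{i-1}$ does not lower it. Hence

$$\frac{y_1^i}{y_2^i}\ge-\frac13+\varepsilon\log\Big(1+\frac{s_i}{3\omega}\Big).$$

There is thus a constant $C'_\varepsilon$ such that $G_2(y^i)\le\varepsilon^2$ whenever $s_i\ge C'_\varepsilon\omega$. The steps that start from the remaining points have total size at most $C'_\varepsilon\omega$. Therefore $y_2^0\le\varepsilon^2s+(3+C'_\varepsilon)\omega$.

Finally, suppose $\|v-y^{i-1}\|\le\omega$. Then (15) applies to $v$, and $\|v_+\|\ge\|y_+^{i-1}\|-\omega\ge\alpha_i+2\omega$. On the set $\{\|v_+\|>\alpha_i\}$, the map $v\mapsto v-\alpha_iv_+/\|v_+\|$ coincides with the proximal map of the convex function $\alpha_i\|v_+\|$. It is therefore nonexpansive there, and so is its translate $v\mapsto v-\alpha_iG(v)$. ∎
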